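\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\gr}{\operatorname{graph}}
\newcommand{\cone}{\operatorname{cone}}
\newcommand{\CI}{\mathrm{CI}}
\newcommand{\tpsi}{\widetilde\psi}
\newcommand{\tphi}{\widetilde\phi}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title[Directional nonlinear openness]{Coderivative criteria for directional nonlinear openness with doubling gauges}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a necessary and sufficient coderivative condition for a closed set-valued mapping between finite dimensional spaces to be directionally open at a given rate $r\ge1$ or, more generally, with some multiple of a given doubling gauge. The input directions must generate a closed convex cone, while the output directions are arbitrary. The condition is the directional Mordukhovich inequality, imposed on explicit enlargements of the graph. It recovers the modulus exactly for $r=1$ and within the factor $r^r$ for $r>1$, and this factor is attained. For doubling gauges this answers a question of Dinh and Pham.
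\end{abstract}

\maketitle

\section{Introduction}

The subject of this paper is the \emph{nonlinear openness} of set-valued mappings between finite dimensional spaces, and the extent to which coderivatives detect it. Background on openness and metric regularity can be found in \cite{IoffeBook,RW}.

Consider a mapping $F\colon\R^n\rightrightarrows\R^m$ with closed graph, near a point of that graph. Two facts are classical.
\begin{enumerate}[{\rm (i)}]
\item Linear openness of $F$ is equivalent to its metric regularity and to the Aubin continuity of $F^{-1}$ (Penot \cite{Penot}). It holds exactly when the coderivative of $F$ obeys an inequality $\|x^*\|\ge c\|y^*\|$ with $c>0$ (Mordukhovich \cite{Mord}).
\item The first equivalence persists when the linear rate is replaced by a gauge $\phi$. For $\phi(t)=ct^r$, openness is characterized by high order variations (Borwein and Zhuang \cite{BZ}, Frankowska \cite{Fr}).
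\end{enumerate}
For nonlinear gauges, the general characterizations known to us are primal. They use variations \cite{BZ,FQ}, nonlocal slopes \cite{Ioffe,NTT} or iteration schemes \cite{KKT}. Coderivative conditions have been shown to be sufficient, with necessity obtained for the linear rate or for convex graphs; see \cite[Theorem~3.2]{Cuong} and, for a different directional notion, \cite{NTT}.

Durea, Pan\c{t}iruc and Strugariu \cite{DPS} introduced linear openness with respect to a set $L$ of input directions and a set $M$ of output directions; nonlocal and orbital versions appear in \cite{DTT}. When $\cone L$ and $\cone M$ are both closed and convex, Dinh and Pham \cite[Theorem~3.4]{DP} gave a coderivative criterion for directional \emph{linear} openness. They asked for a necessary and sufficient coderivative condition for \emph{nonlinear} openness, directional or not.

We keep their inequality and change the set of coderivative elements on which it is tested. For each small $t$ we add to the graph of $F$ a compact convex set of width $t$ and height $\phi(t)$, and call the resulting mapping an \emph{envelope}. Its regular normals are regular normals to the graph of $F$, so the envelope selects the part of the coderivative that survives at scale $t$. We require the inequality on that part, with constant $\phi(t)/t$. For closed $F$, closed convex $\cone L$ and arbitrary $M$, we prove the following.
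\begin{enumerate}[{\rm (i)}]
\item The condition is necessary for directional $\phi$-openness, for every gauge $\phi$. Conversely, it implies directional $\tphi$-openness, where
$$\tphi^{-1}(s)=\int_0^s\frac{\phi^{-1}(\sigma)}{\sigma}\,d\sigma,$$
whenever this integral is finite (Theorem~\ref{Thm1}).
\item For every doubling gauge, and so for every rate $r\ge1$, this gives a characterization of directional openness up to a multiplicative constant in the gauge (Theorem~\ref{Thm2}).
\item For $r=1$ the envelopes can be omitted, and the criterion of \cite{DP} holds with the exact modulus and with no assumption on $M$ (Corollary~\ref{Linear}). It fails for every closed $L$ whose cone is not convex (Proposition~\ref{Convex}).
\item Suppose that $\phi(t)/t$ is nondecreasing. If $\phi$ is not doubling, then no test on the individual regular normals to enlargements of the graph by compact convex sets characterizes openness, even up to constants (Theorem~\ref{Thm3}). If $\cone M$ is closed and convex and is used to form the envelopes, then the gauge $\tphi$ in (i) is best possible (Corollary~\ref{Sharp}).
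\end{enumerate}
The selection made by an envelope is not local. Some such feature is needed: for $r>1$, a condition which inspects the coderivative of $F$ one point at a time cannot work (Remark~\ref{Pointwise}).

Our envelopes are set-valued, truncated versions of the Pasch--Hausdorff envelopes \cite[Example~9.11]{RW}. The proofs combine proximal aiming \cite[Chapter~4]{CLSW} with an iteration of Lyusternik--Graves type. The idea of describing a H\"older property through Lipschitz approximations, with a Dini integral in the converse, comes from the Jackson--Bernstein theorems \cite{DL}.

Section~\ref{Prelim} contains the definitions and a viability lemma. The results are stated and proved in Section~\ref{Main}. Statement numbers of \cite{DP} refer to its arXiv version of July 2022.

\section{Preliminaries}\label{Prelim}

All spaces carry the Euclidean norm, and $\mathbb B^n(x,\rho)$ is an open ball. For a cone $K$ we put $B_K:=\{w\in K:\|w\|\le1\}$. Throughout, $L$ and $M$ are nonempty subsets of the unit spheres of $\R^n$ and $\R^m$, the set $L$ is closed, and
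$$C:=\cone L=\{tu:\ t\ge0,\ u\in L\}.$$
A mapping is \emph{closed} when its graph is closed. Given a reference point $(\bar x,\bar y)$, we write $W_\rho:=\mathbb B^n(\bar x,\rho)\times\mathbb B^m(\bar y,\rho)$.

\subsection{Gauges}

A \emph{gauge} is an increasing homeomorphism $\phi$ of $[0,+\infty)$. We associate with it the functions
$$\psi:=\phi^{-1},\qquad \mu(s):=\frac{\psi(s)}s,\qquad \tpsi(s):=\int_0^s\mu(\sigma)\,d\sigma .$$

\begin{definition}
We call $\phi$ a \emph{Dini gauge} if $\tpsi$ is finite; then $\tphi:=\tpsi^{-1}$ is a gauge. We call $\phi$ \emph{doubling} if there is $A>1$ such that $\phi(2t)\le A\phi(t)$ for all small $t$.
\end{definition}

For $\phi(t)=ct^r$ one has $\tpsi=r\psi$ and $\tphi(t)=cr^{-r}t^r$. The next fact is standard in the theory of moduli of continuity.

\begin{lemma}\label{Gauge}
A gauge $\phi$ is doubling if and only if $\tpsi\le b\psi$ near $0$ for some $b>0$.
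\end{lemma}

\begin{proof}
Doubling means that $\psi(s/A)\le\psi(s)/2$ for small $s$. If this holds, splitting the integral at the points $s/A^k$ gives $\tpsi(s)\le2(\ln A)\psi(s)$. Conversely, $(\ln A)\psi(s/A)\le\tpsi(s)\le b\psi(s)$, and we take $\ln A=2b$.
\end{proof}

\subsection{Directional openness}

\begin{definition}[\cite{DP}]
A mapping $F\colon\R^n\rightrightarrows\R^m$ is \emph{directionally $\phi$-open around $(\bar x,\bar y)\in\gr F$ with respect to $L$ and $M$} if, for some $\rho>0$, the inclusion
$$\mathbb B^m(y,\phi(t))\cap[y+\cone M]\subset F\big(\mathbb B^n(x,t)\cap[x+C]\big)$$
holds whenever $0<t<\rho$ and $(x,y)\in\gr F\cap W_\rho$. For $\phi(t)=ct^r$ one speaks of openness \emph{at rate $r$ with modulus $c$}, and for $r=1$ of \emph{linear} openness.
\end{definition}

We usually leave out the reference to $(\bar x,\bar y)$, $L$ and $M$. By \cite[Theorem~3.1]{DP}, the results below can also be read as results on the directional regularity of $F$ or the directional continuity of $F^{-1}$.

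\begin{lemma}\label{Step}
A closed mapping $F$ is directionally $\phi$-open if and only if there is $\rho>0$ such that
\begin{equation}\label{step}
y+w\in F\big(x+\psi(\|w\|)B_C\big)
\end{equation}
for all $(x,y)\in\gr F\cap W_\rho$ and all $w\in\cone M$ with $\|w\|<\rho$.
\end{lemma}

\begin{proof}
Sufficiency holds because $\|w\|<\phi(t)$ implies $\psi(\|w\|)<t$. For necessity, let $t$ decrease to $\psi(\|w\|)$ and use the compactness of $B_C$ and the closedness of $F$.
\end{proof}

We say that a closed mapping is \emph{globally $\phi$-open} if \eqref{step} holds at all points of its graph and for all $w\in\cone M$.

\subsection{Directional normal cones and coderivatives}

Let $z\in\Omega\subset\R^n\times\R^m$. The \emph{regular normal cone} $\widehat N(\Omega,z)$ consists of all $z^*$ such that $\langle z^*,z'-z\rangle\le o(\|z'-z\|)$ as $z'\to z$ in $\Omega$. Following \cite{DP,DPS}, put
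$$\widehat N_{L,M}(\Omega,z):=\widehat N\big(\Omega\cap[z+C\times\cone M],z\big),$$
and let $N_{L,M}(\Omega,z)$ be the set of limits of sequences $z_k^*\in\widehat N_{L,M}(\Omega,z_k)$ with $z_k\to z$ in $\Omega$. The \emph{regular coderivative} of a mapping $H$ is
$$\widehat D^*H(x,y)(y^*):=\{x^*:\ (x^*,-y^*)\in\widehat N(\gr H,(x,y))\}.$$
The other two cones define $\widehat D^*_{L,M}H$ and $D^*_{L,M}H$ in the same way, and $\widehat D^*H\subset\widehat D^*_{L,M}H\subset D^*_{L,M}H$.

\begin{definition}\label{DefCI}
Let $K\subset\R^m$ be a cone, $\lambda>0$, and $W\subset\R^n\times\R^m$ an open set. A mapping $H$ satisfies the \emph{coderivative inequality $\CI(K,\lambda)$ on $W$} if, for all $(x,y)\in\gr H\cap W$, $y^*\in\R^m$, $x^*\in\widehat D^*H(x,y)(y^*)$ and all unit vectors $v\in K$, there is $u\in B_C$ with
\begin{equation}\label{ineq}
\langle x^*,u\rangle\le\lambda\langle y^*,v\rangle .
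\end{equation}
We write $\CI_{L,M}(K,\lambda)$ for the stronger condition in which $\widehat D^*$ is replaced by $D^*_{L,M}$.
\end{definition}

In terms of $z^*=(x^*,-y^*)$, inequality \eqref{ineq} reads $\langle z^*,(u,\lambda v)\rangle\le0$. When $C=\R^n$ and $K=\R^m$, the condition is $\|x^*\|\ge\lambda\|y^*\|$. Since $B_C$ is compact and $W$ is open, it is enough to check $\CI_{L,M}$ on the elements of $\widehat D^*_{L,M}H$.

\subsection{Directional envelopes}

\begin{definition}
Assume that $C$ is convex. For a closed convex cone $K\subset\R^m$ and $t,s>0$, let
$$\Delta^K_{t,s}:=\Big\{(-u,w):\ u\in C,\ w\in K,\ \frac{\|u\|}t+\frac{\|w\|}s\le1\Big\}.$$
The \emph{envelope} $F^K_{t,s}$ of $F$ is the mapping with graph $\gr F+\Delta^K_{t,s}$. Thus $F^K_{t,s}(x)$ is the union of the sets $F(x+u)+w$ over $(-u,w)\in\Delta^K_{t,s}$.
\end{definition}

The set $\Delta^K_{t,s}$ is compact and convex, so the envelopes of a closed mapping are closed. For any sets $\Omega,\Delta$ and points $z\in\Omega$, $d\in\Delta$, the sum $\Omega+\Delta$ contains $\Omega+d$ and $z+\Delta$. Hence
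\begin{equation}\label{sum}
\widehat N(\Omega+\Delta,z+d)\subset\widehat N(\Omega,z)\cap\widehat N(\Delta,d).
\end{equation}
In particular, every element of $\widehat D^*F^K_{t,s}$ is an element of $\widehat D^*F$ at a nearby point.

\subsection{A viability lemma}

The following is a special case of the weak invariance theorem; see \cite[Chapter~4]{CLSW}. We include its short proof by proximal aiming.

\begin{lemma}\label{Viab}
Let $C$ be convex, let $K$ be any cone, and let a closed mapping $H$ satisfy $\CI(K,\lambda)$ on $W$. Let $(x,y)\in\gr H$, $w\in K$ and $T:=\|w\|/\lambda$. If the set $Z:=(x+TB_C)\times[y,y+w]$ lies in $W$, then $y+w\in H(x+TB_C)$.
\end{lemma}

\begin{proof}
We may assume that $w\ne0$. Put $P:=B_C\times\{\lambda w/\|w\|\}$. For $\tau\in[0,T]$ let $\ell(\tau)$ be the distance between $\gr H$ and the compact set $(x,y)+\tau P\subset Z$. Then $\ell(0)=0$, and we must prove that $\ell(T)=0$. Choose $\eta>0$ such that $W$ contains the $\eta$-neighborhood of $Z$.

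Suppose that $\ell(\tau)<\eta$, and let $p\in(x,y)+\tau P$ and $z\in\gr H$ realize this distance. Then $z\in W$. Moreover $p-z\in\widehat N(\gr H,z)$, because $\langle p-z,z'-z\rangle\le\frac12\|z'-z\|^2$ for all $z'\in\gr H$. By hypothesis there is $d\in P$ with $\langle p-z,d\rangle\le0$. As $P$ is convex, $p+hd\in(x,y)+(\tau+h)P$ for $0\le h\le T-\tau$, and so
$$\ell(\tau+h)^2\le\|p+hd-z\|^2\le\ell(\tau)^2+(1+\lambda^2)h^2 .$$
Take $h=T/N$, with $N$ so large that $(1+\lambda^2)T^2/N<\eta^2$. By induction, $\ell(kh)^2\le k(1+\lambda^2)h^2<\eta^2$ for $k\le N$. Thus $\ell(T)^2\le(1+\lambda^2)T^2/N$, and we let $N\to\infty$.
\end{proof}

\section{Main results}\label{Main}

Except in Proposition~\ref{Convex}, \emph{the closed cone $C=\cone L$ is assumed to be convex}. The set $M$ is arbitrary. We fix a family $\mathcal K$ of closed convex cones whose union is $\cone M$. The rays through the points of $M$ always form such a family. If $\cone M$ is closed and convex, one may take $\mathcal K=\{\cone M\}$.

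\subsection{Directional nonlinear openness and coderivatives}

We begin with the quantitative form of the criterion.

\begin{theorem}\label{Thm1}
Let $F\colon\R^n\rightrightarrows\R^m$ be closed, $(\bar x,\bar y)\in\gr F$, and let $\phi$ be a gauge. Consider the statements:
\begin{enumerate}[{\rm (i)}]
\item $F$ is directionally $\phi$-open around $(\bar x,\bar y)$ with respect to $L$ and $M$.
\item There is $\rho>0$ such that, for all $t\in(0,\rho)$ and $K\in\mathcal K$, the envelope $F^K_{t,\phi(t)}$ satisfies $\CI(K,\phi(t)/t)$ on $W_\rho$.
\item $F$ is directionally $\tphi$-open around $(\bar x,\bar y)$ with respect to $L$ and $M$.
\end{enumerate}
Then {\rm(i)} implies {\rm(ii)}, even with $\CI_{L,M}$ in place of $\CI$. If $\phi$ is a Dini gauge, then {\rm(ii)} implies {\rm(iii)}.
\end{theorem}

The first implication rests on an observation which needs no openness.

\begin{lemma}\label{Segment}
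Let $K\in\mathcal K$ and $p=z+(-u_1,w_1)$, where $z\in\gr F$, $(-u_1,w_1)\in\Delta^K_{t,s}$ and $\|w_1\|<s$. Then there is $u\in B_C$ such that $\langle z^*,(u,\frac stv)\rangle\le0$ for all $z^*\in\widehat N_{L,M}(\gr F^K_{t,s},p)$ and all unit vectors $v\in K$.
\end{lemma}

\begin{proof}
Put $a:=t(1-\|w_1\|/s)>0$ and $u:=u_1/a\in B_C$. For $0\le h\le a$,
$$p+h\big(u,\tfrac stv\big)=z+\big(-(a-h)u,\ w_1+h\tfrac stv\big).$$
The last pair lies in $\Delta^K_{t,s}$, because $K$ is convex and $\frac{a-h}t+\frac{\|w_1\|}s+\frac ht=1$. So this segment lies both in $\gr F^K_{t,s}$ and in $p+C\times\cone M$, and the inequality follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm1}]
(i) $\Rightarrow$ (ii). Let $\rho_0$ be the radius given by Lemma~\ref{Step}, and choose $\rho>0$ with $2\rho+\phi(\rho)\le\rho_0$. Fix $t\in(0,\rho)$, $s:=\phi(t)$, $K\in\mathcal K$ and $p\in\gr F^K_{t,s}\cap W_\rho$. Write
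$$p=(x_1,y_1)+(-u_1,w_1),\qquad (x_1,y_1)\in\gr F,\quad(-u_1,w_1)\in\Delta^K_{t,s}.$$
By Lemma~\ref{Segment}, it suffices to find such a representation with $\|w_1\|<s$. Suppose that $\|w_1\|=s$, so that $u_1=0$. Since $(x_1,y_1)\in W_{\rho_0}$ and $s<\rho_0$, \eqref{step} gives $u_2\in tB_C$ with $(x_1+u_2,y_1+w_1)\in\gr F$. Then $p=(x_1+u_2,y_1+w_1)+(-u_2,0)$ has the required form.

(ii) $\Rightarrow$ (iii). Choose $\delta>0$ with $3\delta+2\tpsi(\delta)+\psi(\delta)<\rho$. Let $(x_0,y_0)\in\gr F\cap W_\delta$ and let $w_0\in\cone M$ with $\|w_0\|<\delta$. Pick $K\in\mathcal K$ containing $w_0$, and put $y':=y_0+w_0$. Fix $\theta\in[\frac12,1)$ and define
$$\Psi(\sigma):=\int_0^\sigma\big(\mu(\theta\tau)+1-\theta\big)\,d\tau=\theta^{-1}\tpsi(\theta\sigma)+(1-\theta)\sigma .$$
We construct points $x_k$ and vectors $w_k\in K$, with norms $\sigma_k:=\|w_k\|$, such that $y'-w_k\in F(x_k)$ and
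\begin{equation}\label{iter}
\sigma_{k+1}\le\theta\sigma_k,\qquad x_{k+1}-x_k\in\big(\Psi(\sigma_k)-\Psi(\sigma_{k+1})\big)B_C .
\end{equation}

Suppose that they have been constructed up to the index $k$. If $\sigma_k=0$, we keep the sequences constant. Otherwise choose $s\in(0,\theta\sigma_k]$ such that $\mu(s)\le\inf_{(0,\theta\sigma_k]}\mu+1-\theta$. Then
\begin{equation}\label{slope}
\mu(s)\le\Psi'(\tau)\quad\text{for }0<\tau\le\sigma_k .
\end{equation}
Put $t:=\psi(s)<\rho$, $H:=F^K_{t,s}$ and $w:=(1-s/\sigma_k)w_k$. The mapping $H$ satisfies $\CI(K,1/\mu(s))$ on $W_\rho$. Also $(x_k,y'-w)\in\gr H$, since $w_k-w\in sB_K$.

We apply Lemma~\ref{Viab} at this point with the vector $w$. By \eqref{slope}, $T=\mu(s)(\sigma_k-s)\le\Psi(\sigma_k)$. The first component of any point of $Z$ is therefore within
$$\|x_k-x_0\|+T\le\Psi(\sigma_0)\le2\tpsi(\delta)+\delta$$
of $x_0$, and its second component is within $\delta$ of $y'$. So $Z\subset W_\rho$, and we obtain $u\in TB_C$ with $y'\in H(x_k+u)$. By the definition of $H$, there are $u'\in C$ and $w_{k+1}\in K$ such that
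$$y'-w_{k+1}\in F(x_k+u+u'),\qquad\|u'\|\le\mu(s)(s-\sigma_{k+1}).$$
Put $x_{k+1}:=x_k+u+u'$. Then $\sigma_{k+1}\le s\le\theta\sigma_k$, $u+u'\in C$, and by \eqref{slope}
$$\|u+u'\|\le\mu(s)(\sigma_k-\sigma_{k+1})\le\Psi(\sigma_k)-\Psi(\sigma_{k+1}).$$
This proves \eqref{iter}.

It follows that $w_k\to0$ and that $x_k$ converges to a point of $x_0+\Psi(\sigma_0)B_C$. As $F$ is closed, $y'\in F(x_0+\Psi(\sigma_0)B_C)$. Letting $\theta\to1$ and using compactness, we get $y'\in F(x_0+\tpsi(\|w_0\|)B_C)$. Lemma~\ref{Step} now gives (iii).
\end{proof}

For doubling gauges we obtain an equivalence. Its third condition shows that the envelopes may be replaced by any approximations of the same accuracy.

\begin{theorem}\label{Thm2}
Let $F\colon\R^n\rightrightarrows\R^m$ be closed, $(\bar x,\bar y)\in\gr F$, and let $\phi$ be a doubling gauge. The following are equivalent:
\begin{enumerate}[{\rm (i)}]
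\item For some $c>0$, $F$ is directionally $c\phi$-open around $(\bar x,\bar y)$ with respect to $L$ and $M$.
\item There are $c,\rho>0$ such that, for all $t\in(0,\rho)$ and $K\in\mathcal K$, the envelope $F^K_{t,c\phi(t)}$ satisfies $\CI(K,c\phi(t)/t)$ on $W_\rho$.
\item There are $a,c,\rho>0$ such that, for all $t\in(0,\rho)$ and $K\in\mathcal K$, some closed mapping $H$ satisfies $\CI(K,c\phi(t)/t)$ on $W_\rho$ and
$$\gr F\cap W_\rho\subset\gr H+aQ,\qquad \gr H\cap W_\rho\subset\gr F+aQ,$$
where $Q:=(-tB_C)\times\phi(t)B_K$.
\end{enumerate}
The equivalence remains true with $\CI_{L,M}$ in place of $\CI$.
\end{theorem}

\begin{proof}
(i) $\Rightarrow$ (ii), with $\CI_{L,M}$, is Theorem~\ref{Thm1} for the gauge $c\phi$. For (ii) $\Rightarrow$ (iii), take $H=F^K_{t,c\phi(t)}$ and $a=\max\{1,c\}$.

(iii) $\Rightarrow$ (i). Let $A$ be a doubling constant and $b:=2a+a(A+1)/c$. Choose $\delta>0$ such that $\phi(2t)\le A\phi(t)$ on $(0,\delta)$ and $\delta+2b\delta+3a\phi(2\delta)<\rho$. Take $t\in(0,\delta)$, $K\in\mathcal K$, $(x_0,y_0)\in\gr F\cap W_\delta$ and $w_0\in a\phi(2t)B_K$. Put $y':=y_0+w_0$ and $t_k:=2^{-k}t$. Suppose that
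\begin{equation}\label{iter2}
y'-w_k\in F(x_k),\quad w_k\in a\phi(2t_k)B_K,\quad x_k\in x_0+2b(t-t_k)B_C,
\end{equation}
which is true for $k=0$. Let $H$ correspond to $t_k$ and $K$.

The first inclusion in (iii) gives $u_1\in at_kB_C$ and $w'\in a\phi(t_k)B_K$ with $y'-w_k-w'\in H(x_k+u_1)$. We have $w_k+w'\in a(A+1)\phi(t_k)B_K$, so Lemma~\ref{Viab} gives $u_2\in c^{-1}a(A+1)t_kB_C$ with $y'\in H(x_k+u_1+u_2)$. The second inclusion then gives $u_3\in at_kB_C$ and $w_{k+1}\in a\phi(t_k)B_K$ with
$$y'-w_{k+1}\in F(x_{k+1}),\qquad x_{k+1}:=x_k+u_1+u_2+u_3\in x_k+bt_kB_C .$$
These three steps take place in $W_\rho$, because all first components involved are within $2bt$ of $x_0$ and all second components are within $2a\phi(2t)$ of $y'$. Thus \eqref{iter2} holds for $k+1$.

The sequence $x_k$ converges, and so $y'\in F(x_0+2btB_C)$. Given a small $w_0\neq0$ in $\cone M$, we apply this with $t$ defined by $\|w_0\|=a\phi(2t)$. By Lemma~\ref{Step}, $F$ is directionally open with the gauge $\tau\mapsto a\phi(\tau/b)$. If $j\ge1$ is an integer with $2^j\ge b$, this gauge is at least $aA^{-j}\phi$ near $0$.
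\end{proof}

For power gauges, Theorem~\ref{Thm1} reads as follows.

\begin{corollary}\label{Power}
Let $F$ be closed, $r\ge1$ and $c>0$. If $F$ is directionally open at rate $r$ with modulus $c$, then there is $\rho>0$ such that $F^K_{t,ct^r}$ satisfies $\CI(K,ct^{r-1})$ on $W_\rho$ for all $t\in(0,\rho)$ and $K\in\mathcal K$. Conversely, this condition implies directional openness at rate $r$ with modulus $cr^{-r}$.
\end{corollary}

\begin{example}
Let $C=K=\R$ and $F(x)=x^3$. The derivative vanishes at $0$, which defeats the local sufficient conditions; compare \cite[Remark~3.1]{NTT}. The function $H(x)=x^3+t^2x$ satisfies $H'\ge t^2$. It is odd, and $x^3\le H(x)\le(x+t)^3$ for $x\ge0$, so $|H^{-1}-F^{-1}|\le t$. Hence Theorem~\ref{Thm2}(iii) holds at the origin with $\phi(t)=t^3$ and $a=c=1$.
\end{example}

\begin{remark}\label{Pointwise}
Let $r>1$, $n=m=1$ and $L=M=\{-1,1\}$. There is no set $\mathcal P$ such that openness at rate $r$ around $(0,0)$ is equivalent to the condition ``$(x,y,D^*_{L,M}F(x,y))\in\mathcal P$ for all $(x,y)\in\gr F$ near $(0,0)$''. Indeed, the $C^1$ functions $\pm|x|^{r-1}x$ are open at rate $r$, while $|x|^r$ is not open. Yet at each point $|x|^r$ has the same value and derivative as one of the first two functions.
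\end{remark}

\subsection{Directional linear openness and coderivatives}

For a linear gauge, the constant $\phi(t)/t$ does not depend on $t$, and the inequality can be tested on $F$ itself.

\begin{corollary}[{compare \cite[Theorem~3.4]{DP}}]\label{Linear}
Let $F$ be closed, $(\bar x,\bar y)\in\gr F$ and $c>0$. The following are equivalent:
\begin{enumerate}[{\rm (i)}]
\item $F$ is directionally linearly open with modulus $c$.
\item $F$ satisfies $\CI_{L,M}(\cone M,c)$ on some $W_\rho$.
\item $F$ satisfies $\CI(\cone M,c)$ on some $W_\rho$.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) $\Rightarrow$ (ii). Take $\rho$ from Lemma~\ref{Step}, $z\in\gr F\cap W_\rho$ and $v\in M$. For small $h>0$ there is $u_h\in B_C$ with $z+h(u_h,cv)\in\gr F$. A cluster point $u$ of $u_h$ as $h\to0$ satisfies $\langle z^*,(u,cv)\rangle\le0$ for all $z^*\in\widehat N_{L,M}(\gr F,z)$.

(ii) $\Rightarrow$ (iii) is clear. Finally, by \eqref{sum}, (iii) implies Theorem~\ref{Thm1}(ii) for $\phi(t)=ct$ with a smaller $\rho$. Since $\tphi=\phi$, this gives (i).
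\end{proof}

\begin{remark}
In \cite{DP}, statement (i) is ``open with modulus $a$ for every $a\in(0,c)$''. That statement is strictly weaker than (ii), because the neighborhood may depend on $a$. An example is $F=\sin$ at the origin, with $c=1$ and $L=M=\{-1,1\}$.
\end{remark}

The remaining convexity assumption cannot be removed.

\begin{proposition}\label{Convex}
If $L$ is closed and $C$ is not convex, then for every $M$ there is a closed mapping which satisfies $\CI_{L,M}(\cone M,1)$ everywhere but is not directionally linearly open around the point $(0,0)$ of its graph.
\end{proposition}

\begin{proof}
Take a segment with endpoints in $C$ which is not contained in $C$. Its endpoints are linearly independent. Normalizing the endpoints of a maximal open subsegment disjoint from $C$, we get linearly independent $u_1,u_2\in L$ such that $\alpha u_1+\beta u_2\notin C$ for all $\alpha,\beta>0$. For $\tau\ge0$ and $k\ge1$ put $\gamma_0(\tau):=\tau u_2$ and
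$$\gamma_k(\tau):=\big(2^{-k}+\min\{\tau,8^{-k}\}\big)u_1+\max\{\tau-8^{-k},0\}\,u_2 .$$
Let $\gr F:=\{(\gamma_k(\tau),y):k\ge0,\ \|y\|\le\tau\}$. This set is closed, since $\gamma_k\to\gamma_0$ uniformly. For each of its points $z$ there is $u\in\{u_1,u_2\}$ such that $z+h(u,v)\in\gr F$ for all unit vectors $v$ and all small $h>0$. This gives $\CI_{L,M}(\cone M,1)$.

Now start at $(\gamma_k(0),0)$ and consider the value $2\cdot8^{-k}v$, where $v\in M$. On $\gamma_k$ it is taken only for $\tau\ge2\cdot8^{-k}$, and then $\gamma_k(\tau)-\gamma_k(0)\notin C$. The distance from $\gamma_k(0)$ to the other curves is at least a fixed multiple of $2^{-k}$. Hence \eqref{step} fails for every linear gauge when $k$ is large.
\end{proof}

\subsection{Optimality of the criterion}

One might hope to remove the loss from $\phi$ to $\tphi$, or the doubling assumption, by using other convex sets in place of $\Delta^K_{t,s}$ or another inequality. The next definition covers all such attempts.

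\begin{definition}
A closed mapping $F$ is \emph{$\phi$-compatible} if it has the following property. For every nonempty compact convex set $\Delta\subset\R^n\times\R^m$, every $p\in\gr F+\Delta$ and every $z^*\in\widehat N(\gr F+\Delta,p)$, there is a globally $\phi$-open mapping $F'$ such that $p\in\gr F'+\Delta$ and $z^*\in\widehat N(\gr F'+\Delta,p)$.
\end{definition}

Such a mapping passes every test on the triples $(\Delta,p,z^*)$ that all globally $\phi$-open mappings pass. In particular it satisfies Theorem~\ref{Thm1}(ii), because for globally $\phi$-open mappings the proof of (i) $\Rightarrow$ (ii) applies at all points and for all $t>0$.

\begin{theorem}\label{Thm3}
Let $\phi$ be a gauge such that $\phi(t)/t$ is nondecreasing, and let $(\bar x,\bar y)=(0,0)$.
\begin{enumerate}[{\rm (i)}]
\item If $\phi$ is a Dini gauge, there is a $\phi$-compatible mapping $F$ with $0\in F(0)$ such that every gauge $\chi$ for which $F$ is directionally $\chi$-open satisfies $\chi^{-1}\ge\frac12\tpsi$ near $0$. The factor $\frac12$ can be omitted if
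\begin{equation}\label{hemi}
\text{there is }v_0\in M\text{ with }\langle v_0,v\rangle\ge0\text{ for all }v\in M.
\end{equation}
\item If $\phi$ is not doubling, there is a $\phi$-compatible mapping $F$ with $0\in F(0)$ which is not directionally open with any gauge $t\mapsto c\phi(ct)$, $c>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
The hypothesis says that $\mu$ is nonincreasing. Fix $e\in L$ and $v_0\in M$, and write $\xi:=\langle e,x\rangle$ and $\zeta:=\langle v_0,y\rangle$. Let $g$ be a continuous function on $(0,\infty)$, integrable near $0$, with $0\le g\le\mu$. For $j=1,2$ put $h_j(a):=\frac1j\int_0^ag$, and consider the closed sets
$$G_1:=\{\zeta\ge0\}\cup\{\xi\ge-h_1(|\zeta|)\},\qquad G_2:=\{\xi\ge-h_2(|\zeta|)\}.$$
Let $F_j$ be the mapping with graph $G_j$. We use $F_1$ only when $v_0$ is as in \eqref{hemi}.

\emph{Step 1: $F_j$ is $\phi$-compatible.} Let $p=z+d$ with $z\in G_j$ and $d\in\Delta$, and let $z^*\in\widehat N(G_j+\Delta,p)$. Put $\Pi:=\{z':\langle z^*,z'-z\rangle\le0\}$. By \eqref{sum}, $z^*\in\widehat N(G_j,z)$, and $d$ maximizes $\langle z^*,\cdot\rangle$ on the convex set $\Delta$. So $p$ maximizes $\langle z^*,\cdot\rangle$ on $\Pi+\Delta$, and therefore $z^*\in\widehat N((G_j\cup\Pi)+\Delta,p)$. It is thus enough to find the graph $G'$ of a globally $\phi$-open mapping such that
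$$z\in G'\subset G_j\cup\Pi .$$

If $z^*=0$, take the whole space. If $\zeta(z)=0$, take $G'=\{\zeta\ge0\}$ for $j=1$ and $G'=\{\xi\ge0\}$ for $j=2$. In the remaining case $z$ is a boundary point of $G_j$ with $\zeta(z)\ne0$. We may assume that $\zeta(z)=-a<0$. This is automatic for $j=1$, and for $j=2$ the construction below can be reflected in $\zeta$. The boundary of $G_j$ is $C^1$ near $z$, so
$$\Pi=\{\xi\ge-h_j(a)+\kappa(\zeta+a)\},\qquad \kappa:=\frac{g(a)}j\le\frac{\psi(a)}{ja}\le\mu(ja).$$
Since $\mu$ is nonincreasing and $\psi$ is increasing,
\begin{equation}\label{kappa}
\kappa\min\{\sigma,ja\}\le\psi(\sigma)\quad\text{for all }\sigma\ge0.
\end{equation}
Define
$$G':=\begin{cases}
\{\zeta\ge0\}\cup\big\{\xi\ge-h_1(a)+\kappa\max\{\zeta+a,0\}\big\}&\text{if }j=1,\\[2pt]
\big\{\xi\ge-h_2(a)+\kappa\max\{2a-|\zeta-a|,0\}\big\}&\text{if }j=2.
\end{cases}$$
Then $z\in G'$. A point satisfying the displayed bound on $\xi$ lies in $\Pi$ if $|\zeta|\le a$. It lies in $G_j$ if $|\zeta|\ge a$, because $h_j$ is nondecreasing. So $G'\subset G_j\cup\Pi$.

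Let $(x,y)\in G'$ and $w\in\cone M$. We claim that $(x+\psi(\|w\|)e,y+w)\in G'$, which gives global $\phi$-openness. For $j=2$, replacing $y$ by $y+w$ raises the lower bound on $\xi$ by at most $\kappa\min\{\|w\|,2a\}$, and \eqref{kappa} applies. For $j=1$, the claim is trivial if the new value of $\zeta$ is nonnegative. Otherwise both values of $\zeta$ are negative by \eqref{hemi}, the bound rises by at most $\kappa\min\{\|w\|,a\}$, and \eqref{kappa} applies again.

\emph{Step 2: if $F_j$ is directionally $\chi$-open, then $\chi^{-1}\ge h_j$ near $0$.} Let $0<\eta<a$ with $a$ small. Apply Lemma~\ref{Step} at $(-h_j(a)e,-av_0)\in G_j$ with $w=(a-\eta)v_0$. Every point of $F_j^{-1}(-\eta v_0)$ has $\xi\ge-h_j(\eta)$, so $\chi^{-1}(a-\eta)\ge h_j(a)-h_j(\eta)$. Now let $\eta\to0$.

\emph{Step 3: the choice of $g$.} Taking $g=\mu$ proves (i). For (ii) we may assume that $c\le1$, and then $c\phi(ct)\ge\phi(c^2t)$. By Step~2, it suffices to make $h_2/\psi$ unbounded near $0$. If $\phi$ is a Dini gauge, $g=\mu$ does this by Lemma~\ref{Gauge}. If not, choose $s_k\downarrow0$ with $\psi(s_k)\le4^{-k}$ and $\int_{s_{k+1}}^{s_k}\mu>1$ for $k\ge1$. Take a continuous $g$ with $0\le g\le\mu$ which vanishes at each $s_k$ and on $[s_1,\infty)$, and has $\int_{s_{k+1}}^{s_k}g=2^{-k}$. Then $h_2(s_k)=2^{-k}\ge2^k\psi(s_k)$.
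\end{proof}

Under the assumptions of \cite{DP} on the directions, which include the classical case without directions, Theorem~\ref{Thm1} is exactly sharp.

\begin{corollary}\label{Sharp}
Let $K=\cone M$ be closed and convex, $\mathcal K=\{K\}$, and let $\phi$ be a Dini gauge with $\phi(t)/t$ nondecreasing. There is a closed mapping satisfying Theorem~\ref{Thm1}{\rm(ii)} which is directionally $\chi$-open only if $\chi\le\tphi$ near $0$. In particular, the constant $r^{-r}$ in Corollary~\ref{Power} is then best possible.
\end{corollary}

\begin{proof}
Suppose first that $K$ is not a subspace. By separation there is $q$ such that $\langle q,\cdot\rangle$ is nonnegative and not identically zero on $K$. The projection $q'$ of $q$ onto $K$ satisfies $\langle q',v\rangle\ge\langle q,v\rangle$ for $v\in K$. So $q'\ne0$, \eqref{hemi} holds with $v_0=q'/\|q'\|$, and Theorem~\ref{Thm3}(i) applies.

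Now let $K$ be a subspace. In the notation of the last proof, take $\gr F=G:=\{\xi\ge-\tpsi(|\zeta|)\}$. The argument of Step~2 gives the bound on $\chi$. To check Theorem~\ref{Thm1}(ii), let $s=\phi(t)$ and let $z^*\ne0$ be a regular normal to $G+\Delta^K_{t,s}$ at $p$. By Lemma~\ref{Segment} we may assume that $p=z+(0,w_1)$ with $z\in G$ and $\|w_1\|=s$. By \eqref{sum}, $z^*\in\widehat N(G,z)$.

If $\zeta(z)=0$, then $z\in\{\xi\ge0\}\subset G$. So $z^*$ is a positive multiple of $(-e,0)$, and $u=e$ satisfies \eqref{ineq}. Otherwise, changing the sign of $v_0$ if necessary, $\zeta(z)=-a<0$ and $z^*$ is a positive multiple of $(-e,\mu(a)v_0)$. If $a\ge s$, then $\mu(a)\le t/s$, and $u=e$ works again. If $a<s$, note that $w_1$ maximizes $\langle v_0,\cdot\rangle$ on $sB_K$ by \eqref{sum}, so $w_1=sv_0$. Then
$$p=\big(z+(0,2av_0)\big)+\big(0,(s-2a)v_0\big),$$
where $z+(0,2av_0)\in G$ and $|s-2a|<s$. Lemma~\ref{Segment} completes the proof.
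\end{proof}

\subsection{Directional openness and variations}

We end by explaining why the variation criterion of \cite{DP} cannot replace Theorem~\ref{Thm2}, even for convex cones. The variation $F^{(r)}_{L,M}(\bar x,\bar y)$ consists of those $v\in\cone M$ with the following property: whenever $t_k\to0^+$ and $(x_k,y_k)\to(\bar x,\bar y)$ in $\gr F$, there are $v_k\to v$ with $v-v_k\in\cone M$ and
$$y_k+t_k^rv_k\in F\big(\mathbb B^n(x_k,t_k)\cap[x_k+C]\big).$$
For closed $F$ and closed convex cones, \cite[Theorem~3.5]{DP} asserts that $F$ is directionally open at rate $r$ if this variation contains all sufficiently short vectors of $\cone M$. The proof extracts a finite subcover from sets which need not be relatively open, and the assertion fails for the Lorentz cone.

\begin{example}
Let $C=\R$ and $\cone M=K:=\{y\in\R^3:y_3\ge(y_1^2+y_2^2)^{1/2}\}$. For integers $j\ge1$ put
$$K_j:=\big\{y\in K:\ y_1\cos\tfrac1j+y_2\sin\tfrac1j\le y_3\cos\tfrac1{2j}\big\}.$$
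Define a closed mapping by $F(0):=K$, $F(1/j):=K_j$, and $F(x):=\emptyset$ elsewhere. Each $v\in K$ lies in $K_j$ for all large $j$. This is clear if $v_1<v_3$, and otherwise $v$ is a nonnegative multiple of $(1,0,1)$, which lies in every $K_j$. Taking $v_k=v$ for large $k$, and $v_k=0$ before, we get $F^{(r)}_{L,M}(0,0)=K$ for every $r\ge1$. However, $K_j$ contains no positive multiple of $(\cos\frac1j,\sin\frac1j,1)\in K$, and $1/j$ is isolated in the domain of $F$. Hence $F$ is not directionally open around $(0,0)$ with any gauge.
\end{example}

\begin{thebibliography}{99}

\bibitem{BZ} J. M. Borwein and D. M. Zhuang, \emph{Verifiable necessary and sufficient conditions for openness and regularity of set-valued and single-valued maps}, J. Math. Anal. Appl. 134 (1988), 441--459.

\bibitem{CLSW} F. H. Clarke, Yu. S. Ledyaev, R. J. Stern and P. R. Wolenski, \emph{Nonsmooth Analysis and Control Theory}, Springer, 1998.

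\bibitem{Cuong} N. D. Cuong, \emph{Lyusternik--Graves theorem for H\"older metric regularity}, arXiv:2311.16731.

\bibitem{DL} R. A. DeVore and G. G. Lorentz, \emph{Constructive Approximation}, Springer, 1993.

\bibitem{DP} S. T. Dinh and T. S. Pham, \emph{Characterizations of directional openness for set-valued mappings}, arXiv:2207.12240.

\bibitem{DPS} M. Durea, M. Pan\c{t}iruc and R. Strugariu, \emph{A new type of directional regularity for mappings and applications to optimization}, SIAM J. Optim. 27 (2017), 1204--1229.

\bibitem{DTT} M. Durea, N. H. Tron and M. Th\'era, \emph{Nonlinear and orbital directional regularities for set-valued mappings and applications to fixed points}, arXiv:2608.06858.

\bibitem{Fr} H. Frankowska, \emph{An open mapping principle for set-valued maps}, J. Math. Anal. Appl. 127 (1987), 172--180.

\bibitem{FQ} H. Frankowska and M. Quincampoix, \emph{H\"older metric regularity of set-valued maps}, Math. Program. 132 (2012), 333--354.

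\bibitem{Ioffe} A. D. Ioffe, \emph{Nonlinear regularity models}, Math. Program. 139 (2013), 223--242.

\bibitem{IoffeBook} A. D. Ioffe, \emph{Variational Analysis of Regular Mappings}, Springer, 2017.

\bibitem{KKT} P. Q. Khanh, A. Y. Kruger and N. H. Thao, \emph{An induction theorem and nonlinear regularity models}, SIAM J. Optim. 25 (2015), 2561--2588.

\bibitem{Mord} B. S. Mordukhovich, \emph{Complete characterization of openness, metric regularity, and Lipschitzian properties of multifunctions}, Trans. Amer. Math. Soc. 340 (1993), 1--35.

\bibitem{NTT} H. V. Ngai, N. H. Tron and M. Th\'era, \emph{Directional H\"older metric regularity}, arXiv:1508.01930.

\bibitem{Penot} J.-P. Penot, \emph{Metric regularity, openness and Lipschitzian behavior of multifunctions}, Nonlinear Anal. 13 (1989), 629--643.

\bibitem{RW} R. T. Rockafellar and R. J.-B. Wets, \emph{Variational Analysis}, Springer, 1998.

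\end{thebibliography}

\end{document}
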